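# Well-Separated Clusters of Persistence Diagrams Can Share a Landscape Centroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Running k-means on persistence landscapes represents each cluster of persistence diagrams by its average landscape. We determine, up to a logarithmic factor, how far apart two clusters can be while this average fails to tell them apart. For every large $N$, we construct two finite clusters of diagrams with at most $N$ points, each of bottleneck radius at most 1, whose centers are at distance $\Omega(N^{2/3}/\log^2N)$ and whose average landscapes are exactly equal at every level. Conversely, once the centers are more than $CN^{2/3}$ apart, the landscapes of two such clusters have disjoint convex hulls. Thus, for two clusters and with all levels retained, the diagram-space ratio margin that guarantees the existence of label-preserving $L^2$ centroids is $N^{2/3}$, up to a factor $O(\log^2N)$. Since the averages in our example are equal, no change of norm or weighting separates them.

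## 1 INTRODUCTION

Persistence diagrams describe the topology of data across scales, but they have no linear structure. Persistence landscapes [Bubenik, 2015] supply one. The landscape map is stable and injective, and averages of landscapes obey the usual limit theorems [Bubenik, 2015, Chazal et al., 2014]. In particular, Lloyd's algorithm [Lloyd, 1982] can be run on landscapes, with each cluster summarized by an average.

Lee and Kim [2026] recently gave conditions under which this procedure is faithful to the bottleneck geometry. Their label guarantee assumes a margin in diagram space, tied to a data-dependent distortion constant, and a second margin in landscape space. They recover diagram-valued centers by snapping each centroid to a nearby sampled landscape. One would like to improve this to a guarantee that assumes only that the *diagrams* are well clustered, perhaps after replacing the supremum norm by a better one. Any such improvement requires, at the very least, that well-separated clusters have different centroids.

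Existing results do not decide whether they do. Bubenik [2020] shows that generic finite families of diagrams can be reconstructed from their average landscape. He also gives two samples with the same average, but their four diagrams are mutually equidistant, so the samples are not separated. The supremum distance between two landscapes can be much smaller than the bottleneck distance [Bubenik, 2020, Ayhan and Needham, 2025], but this concerns one norm, and the two landscapes remain distinct. Work on Hilbert embeddings likewise compares individual diagrams [Carrière and Bauer, 2019, Bate and Garcia Pulido, 2024, Mitra and Virk, 2024]. Closer to our question, Zhao and Bubenik [2025] compare the average landscape with the landscape of the average persistence measure. Bagchi et al. [2026] point out that separation need not survive averaging, and give conditions under which it does for landmark embeddings.

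We show that the answer changes when the ratio of separation to radius is about $N^{2/3}$, where $N$ is the number of points per diagram. At a ratio of order $N^{2/3}/\log^2N$, two clusters can have identical centroids. One Lloyd update from the correct partition then erases the partition, in every norm. Above a constant multiple of $N^{2/3}$, a hyperplane always separates the landscapes of the two clusters. To our knowledge, neither an unbounded lower bound nor a sublinear upper bound for this threshold was previously available.

## 2 PRELIMINARIES

**Diagrams.** We record a feature born at $b$ and dying at $d$ as the point $p=(x_p,y_p)=(-b,d)$. Its *height* $(x_p+y_p)/2$ is its $\ell_\infty$ distance to the diagonal. A persistence diagram is a finite multiset of points of positive height, and $\mathcal D_N$ is the set of diagrams with at most $N$ points. All distances in the plane are $\ell_\infty$ distances.

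**Bottleneck Distance.** We have $d_B(D,D')\le r$ if some partial matching between $D$ and $D'$ moves points by at most $r$ and leaves unmatched only points of height at most $r$.

**Persistence Landscapes.** Let $\lambda_j^D(t)$ be the $j$-th largest of the numbers $\max\{0,\min(x_p+t,\,y_p-t)\}$, $p\in D$, and let it be zero for $j>|D|$. The landscape is $\Lambda(D)=(\lambda_j^D)_{j\ge1}\in L^2(\mathbb N\times\mathbb R)$. By Bubenik [2015, Theorem 13],
$$|\lambda_j^D(t)-\lambda_j^{D'}(t)|\le d_B(D,D')\qquad\text{for all }j,t.\tag{1}$$

**Rank Functions.** Put $F_D(z)=\#\{p\in D:p\ge z\}$, with the coordinatewise order. For $h>0$, the definitions give
$$\lambda_j^D(t)\ge h\iff F_D(h-t,h+t)\ge j.\tag{2}$$
Adding points of nonpositive height to $D$ changes neither side.

## 3 SETUP AND NOTATIONS

The letters $C$ and $\kappa$ denote positive absolute constants, which may change from one occurrence to the next.

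**Clusters and Centroids.** A *cluster* is a nonempty finite multiset $S$ of diagrams. It has *radius at most $\rho$ about* a diagram $c$ if $d_B(D,c)\le\rho$ for all $D\in S$. Its *centroid* is
$$\mu(S)=\frac1{|S|}\sum_{D\in S}\Lambda(D).$$

**Margins.** Following Lee and Kim [2026], two clusters $S,S'$ have *ratio margin at least* $r>1$ with respect to distinct centers $c,c'$ if
$$d_B(D,c')\ge r\,d_B(D,c)\ \text{ on }S,\qquad d_B(D,c)\ge r\,d_B(D,c')\ \text{ on }S'.$$

**Labels.** Given a norm, two vectors $\nu,\nu'$ *preserve labels* if the nearer of them to $\Lambda(D)$ is $\nu$ for all $D\in S$ and $\nu'$ for all $D\in S'$. Ties go to $\nu$.

## 4 THEORETICAL PROPERTIES

Section 4.1 locates the threshold for equal centroids (Theorems 4.1 and 4.2). Section 4.2 translates it into a margin for label preservation, and Section 4.3 treats snapping. The example is described in Section 5, and all proofs are in Appendix A.

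### 4.1 THE SEPARATION THRESHOLD

**Theorem 4.1** (Distant clusters with equal centroids)**.** *For every sufficiently large $N$, there are $c,c'\in\mathcal D_N$ and clusters $S,S'\subset\mathcal D_N$ of equal size, with radius at most $1$ about $c$ and $c'$ respectively, such that*
$$d_B(c,c')\ge\kappa\,\frac{N^{2/3}}{\log^2N}\qquad\text{and}\qquad\mu(S)=\mu(S').$$

The equality survives every linear operation on landscapes, including truncation to the top levels, evaluation on a grid, and weighting. By rescaling, all births and deaths can be placed in $[0,1]$ without changing the ratio of separation to radius.

The exponent $2/3$ cannot be increased.

**Theorem 4.2** (Linear separation)**.** *Let $N\ge1$, $\rho>0$, and $c,c'\in\mathcal D_N$. Let $S,S'$ have radius at most $\rho$ about $c,c'$. If $d_B(c,c')>CN^{2/3}\rho$, then*
$$\operatorname{conv}\Lambda(S)\cap\operatorname{conv}\Lambda(S')=\varnothing .$$

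Only the centers need to have at most $N$ points. The sampled diagrams may contain any finite number of additional points near the diagonal.

The following elementary fact shows that Theorem 4.1 is not a defect of averaging in general.

**Proposition 4.3** (Averaging counting measures)**.** *If $S,S'$ have radius at most $1$ about $c,c'$ and have the same average counting measure, then $d_B(c,c')\le2$.*

A single landscape carries the same information as the counting measure of its diagram. After averaging, the two representations need very different amounts of separation.

### 4.2 LABEL PRESERVATION

**Corollary 4.4** (Margin needed for two clusters)**.**

1. *If $S,S'$ have ratio margin at least $CN^{2/3}$ with respect to $c,c'\in\mathcal D_N$, then some $\nu\in\operatorname{conv}\Lambda(S)$ and $\nu'\in\operatorname{conv}\Lambda(S')$ preserve labels in $L^2(\mathbb N\times\mathbb R)$.*
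2. *The clusters of Theorem 4.1 have ratio margin at least $\kappa N^{2/3}/\log^2N$, yet their centroids preserve labels in no norm. In a norm induced by an inner product, no pair of vectors preserves their labels.*

The example is consistent with Lee and Kim [2026, Theorem 4.1], because its landscape-space margin is zero. It shows that their landscape-space hypothesis cannot be deduced, for the cluster averages, from a diagram-space margin of order below $N^{2/3}/\log^2N$.

### 4.3 LIMITS OF SNAPPING

**Corollary 4.5** (Risk after snapping)**.** *Let $S,S'$ be as in Theorem 4.1. Consider any deterministic rule that converts a centroid into a diagram, using only that centroid and the unlabeled pooled sample. Apply it to $\mu(S)$ and $\mu(S')$. On the pooled sample, the mean squared bottleneck distance to the nearer output is at least $\kappa N^{4/3}/\log^4N$, whereas the centers $c,c'$ achieve at most $1$.*

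This covers the snapping rule of Lee and Kim [2026, Corollary 4.3]. It does not cover the variant in their Algorithm 1, which uses the labels to search within each cluster.

## 5 THE EXAMPLE

The centers are supported on two interleaved combs that stay far apart, and $c'$ has one more point than $c$ on one of them. This forces a large bottleneck distance. We will show that no linear functional of the landscape detects the extra point under all small perturbations.

**Parameters.** Let $m$ be an odd prime and $\omega=\exp(2\pi\mathrm i/m)$. We have $\sum_{k=1}^{m-1}(m|1-\omega^k|)^{-1}\le C\log m$. Averaging over $\theta\in\{1,\dots,m-1\}$, as in the method of good lattice points [Korobov, 1959], gives a $\theta$ with
$$\sum_{k=1}^{m-1}\frac1{m\,|1-\omega^k|\,|1-\omega^{\theta k}|}\le C\log^2m.\tag{3}$$
Set
$$R=m^2\lceil\log m\rceil^2,\quad q=3R,\quad L=mq,\quad n_0=6L,\quad n=12L,$$
and let $\Omega=\{-n,\dots,n\}^2$ and $V=\{0,\dots,n_0\}^2$. Note that $\log n\le C\log m$.

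**Combs and Staircases.** Write $e_1=(1,0)$, $e_2=(0,1)$, $e=(1,1)$, and $\tau=(-1,1)$. Define
$$\operatorname{Comb}(z)=\{z-e_1+i\tau+jqe:\ 0\le i\le L,\ 0\le j<m,\ \text{ and }\ i\equiv\theta j\ (\mathrm{mod}\ m)\ \text{ or }\ q\mid i\}.$$
This set consists of $m$ parallel teeth, each sampled at every $m$-th position with its own offset, together with a few extra points. It has $O(L)$ points. The *staircase* from $z$ to $z+le$ consists of the points $z+ie$ for $0\le i\le l$ and $z+ie+e_1$ for $0\le i<l$.

**The Two Centers.** Put
$$z_0=(3L,3L),\qquad z_1=z_0+(m+1)q\tau,\qquad a=z_1+6Le=(8L-q,\,10L+q),$$
$$O=\{(R,0),\ (0,R),\ (2R,R),\ (R,2R),\ (2R,2R)\}.$$
Let $E_1$ be the union of $\operatorname{Comb}(z_0+q\tau)$ and the staircase from $z_1$ to $a$. Let $E_0$ be the union of:

- the sets $\operatorname{Comb}(z_0+o)$ for $o\in O$;
- for each $o\in O$, the staircase that starts on the left or bottom edge of $\Omega$ and ends at $z_0+o+Le$;
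- the *frame*, consisting of $\{0,1\}\times\{0,\dots,n_0+1\}$ and its transpose;
- the top row and the right column of $\Omega$.

Write $E=E_0\cup E_1$. For an integer $M$ of order $\log^4m$, fixed in the proof, let $c$ contain $3M$ copies of each point of $E$. Let $c'$ be $c$ with one additional copy of $a$. Points of nonpositive height are kept for bookkeeping and discarded at the end.

The centers have $O(m^3\log^6m)$ points and are at distance at least $R/2$, which is the source of the exponent $2/3$.

## 6 CONCLUSION

Averaging landscapes can identify two clusters whose separation is polynomially larger than their radius, and the optimal exponent is $2/3$. This limits every analysis of landscape k-means that relies on diagram-space separation alone to keep the cluster averages apart.

A factor $\log^2N$ remains between our bounds. The upper bound uses all landscape levels and a bound on the radius, and we have not proved a version for mean squared spread. It provides label-preserving weighted averages, which need not be the ones Lloyd's algorithm finds. The example is a worst case and says nothing about how often near-collisions occur in random data.

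## References

C. Ayhan and T. Needham. Equivalence of landscape and erosion distances for persistence diagrams. arXiv:2506.21488, 2025.

P. Bagchi, S. Majhi, A. Mitra, and Ž. Virk. Statistical inference for persistence diagrams via landmark embeddings: Minimax theory and finite approximation. arXiv:2609.07691, 2026.

D. Bate and A. L. Garcia Pulido. Bi-Lipschitz embeddings of the space of unordered m-tuples with a partial transportation metric. *Mathematische Annalen*, 390:3109–3131, 2024.

P. Bubenik. Statistical topological data analysis using persistence landscapes. *Journal of Machine Learning Research*, 16:77–102, 2015.

P. Bubenik. The persistence landscape and some of its properties. In *Topological Data Analysis*, Abel Symposia 15, pages 97–117. Springer, 2020.

M. Carrière and U. Bauer. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. In *Symposium on Computational Geometry*, 2019.

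F. Chazal, B. T. Fasy, F. Lecci, A. Rinaldo, and L. Wasserman. Stochastic convergence of persistence landscapes and silhouettes. In *Symposium on Computational Geometry*, pages 474–483, 2014.

C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

N. M. Korobov. The approximate computation of multiple integrals. *Doklady Akademii Nauk SSSR*, 124:1207–1210, 1959.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68, 1970.

H. Lee and K. Kim. Provably correct k-means clustering of persistence diagrams. In *Uncertainty in Artificial Intelligence*, PMLR 337:3323–3337, 2026.

S. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10:230–241, 1958.

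A. Mitra and Ž. Virk. Geometric embeddings of spaces of persistence diagrams with explicit distortions. arXiv:2401.05298, 2024.

W. Zhao and P. Bubenik. Continuous persistence landscapes. arXiv:2512.00206, 2025.

# Appendix

## A PROOFS

### A.1 PROOF OF THEOREM 4.1

We use the notation of Section 5, with $a=(a_x,a_y)$ and $M\ge2$. Note that $n_0+3\le a_x,a_y<n$. A *neighbor* of $c$ or $c'$ is a multiset in $\Omega$ obtained from it by moving each point by at most 2. There are finitely many neighbors.

Write $T_vf(z)=f(z+v)$ and $\Delta_v=T_v-1$. Abbreviate the subscripts $e_1,e_2$ to $1,2$, and put $\Theta=\Delta_1\Delta_2\Delta_e$.

We first turn a separating hyperplane into a function $f$ with $f(a)$ large. We then bound $f(a)$ independently of $M$.

**Lemma A.1.** *Suppose the landscapes of the neighbors of $c$ and those of the neighbors of $c'$ have disjoint convex hulls. Then there is $f:\Omega\to\mathbb R$, vanishing on the left and bottom edges, such that:*

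1. *$\sum_{p\in E'}|\Delta_1f(p)|\le2$ if $E'\subset E\cap\{x<a_x\}$ has at most one point per column, and $\sum_{p\in E'}|\Delta_2f(p)|\le2$ if $E'\subset E\cap\{y<a_y\}$ has at most one point per row;*
2. *$\big|\sum_{p\in I\times J}\Theta f(p)\big|\le4$ for all $I,J\subset\{0,\dots,n_0\}$;*
3. *$f(a)>(M-2)/2$.*

*Proof.* **The functional.** Let $Z=\{-n+1,\dots,n\}^2$. The rank function of a multiset $D$ in $\Omega$ equals $F_D(z)$ throughout the square $(x-1,x]\times(y-1,y]$ attached to $z=(x,y)\in Z$. Let $\chi_z(t)$ be the length of the set of $h>0$ for which $(h-t,h+t)$ lies in that square. By (2),
$$\lambda_j^D=\sum_{z\in Z}\mathbf 1\{F_D(z)\ge j\}\,\chi_z .$$
Moreover, $\chi_{z+e}=\chi_z$ when $x+y\ge2$.

The two hulls are compact, so some $w\in L^2(\mathbb N\times\mathbb R)$ separates them strictly. Put $W_z(k)=\sum_{j\le k}\langle w_j,\chi_z\rangle$. For a suitable constant $w_0$, the functional
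$$\mathcal L(H)=\sum_{z\in Z}W_z(H(z))-w_0$$
is negative on rank functions of neighbors of $c$ and positive on those of neighbors of $c'$.

**Three operations.** Write $F=F_c$. We may modify $c$ or $c'$ as follows.

(a) We can add $\alpha(x)+\beta(y)$ to the rank function on $Z$, for any integer-valued $\alpha,\beta$ with $|\alpha|,|\beta|\le M$. Indeed, moving a point from $(x-1,n)$ to $(x,n)$ adds 1 on column $x$, and the reverse move subtracts 1. The right column handles $\beta$. This uses at most $2M$ copies of each point.

(b) Moving $M$ further copies of $p\in E$ to $p+e_1$ adds $M$ on the half-column $\{(x_p+1,y):y\le y_p\}$.

(c) After (a), moving every point with $x\in I$ one step left turns a rank function $H$ into $H(x+\mathbf 1_I(x),y)$. Alternatively, moving every point with $y+1\in J$ one step up turns it into $H(x,y-\mathbf 1_J(y))$.

Combining (a) with either (b) or one shift from (c) moves each point by at most 2.

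**Admissible functions.** Let $\Gamma=\{x>a_x\}$ and $B=\{x>a_x,\,y>a_y\}$, as subsets of $Z$. Call $H$ *admissible* if $H=F$ on $B$ and, for $s=0,\dots,M-1$, the functions $H+s\mathbf 1_\Gamma$ and $H+s\mathbf 1_\Gamma+\mathbf 1_B$ are rank functions of neighbors of $c$ and $c'$, respectively. Since $F_{c'}=F+\mathbf 1\{z\le a\}$, we have
$$F+\mathbf 1_B=F_{c'}+\mathbf 1_\Gamma-\mathbf 1\{y\le a_y\}.$$
Hence $F$ is admissible, and so is any result of applying (b) to points with $x_p<a_x$. For $I,J\subset\{1,\dots,n_0+2\}$, the functions
$$H_{I,J}=F(x+\mathbf 1_I(x),y)+M\mathbf 1_J(y),\qquad H'_{I,J}=F(x,y-\mathbf 1_J(y))+M\mathbf 1_I(x)$$
are admissible too. To see this, apply (a) and then (c), and note that these shifts leave $\mathbf 1_\Gamma$ and $\mathbf 1_B$ unchanged.

Put $\phi_z(k)=W_z(k+M)-W_z(k)$ and $\phi(z)=\phi_z(F(z))$, and define
$$\overline{\mathcal L}(H)=\frac1M\sum_{s=0}^{M-1}\mathcal L(H+s\mathbf 1_\Gamma).$$
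For admissible $H$, telescoping over $s$ gives
$$\overline{\mathcal L}(H)<0<\overline{\mathcal L}(H+\mathbf 1_B)=\overline{\mathcal L}(H)+\frac1M\sum_{z\in B}\phi(z).$$
In particular $\sum_B\phi>0$. Rescale $\mathcal L$ so that $\sum_B\phi=M$. Then
$$-1<\overline{\mathcal L}(H)<0\qquad\text{for every admissible }H.\tag{4}$$
Define $f(p)=\sum_{z\in Z,\,z\le p}\phi(z)$. It vanishes on the left and bottom edges.

**Property 1.** Applying (b) to $E''\subset E'$ changes $\overline{\mathcal L}(F)$ by $\sum_{p\in E''}\Delta_1f(p)$, because the half-columns are disjoint and avoid $\Gamma$. Apply (4) to the points with positive and with negative increments separately. The statement for rows follows by exchanging the roles of the coordinates, which changes neither $B$ nor $f$.

**Property 2.** Let $I,J\subset\{1,\dots,n_0+1\}$. In
$$\overline{\mathcal L}(H_{I,J})-\overline{\mathcal L}(H_{I,\varnothing})-\overline{\mathcal L}(H_{\varnothing,J})+\overline{\mathcal L}(F),$$
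all terms outside $I\times J$ cancel. By (4),
$$\Big|\sum_{z\in I\times J}\big[\phi_z(F(z+e_1))-\phi(z)\big]\Big|\le2 .$$
The same computation with $H'$ and the sets $I+1,J+1$ gives
$$\Big|\sum_{z\in I\times J}\big[\phi_{z+e}(F(z+e_1))-\phi(z+e)\big]\Big|\le2 .$$
Here $\phi_{z+e}=\phi_z$, since $\chi_{z+e}=\chi_z$. Subtract, and use $\Theta f(p)=\phi(p+2e)-\phi(p+e)$.

**Property 3.** By (a), for $s=0,\dots,M-1$,
$$\mathcal L(F+s\mathbf 1_{Z\setminus\Gamma}+M\mathbf 1_\Gamma)<0<\mathcal L(F_{c'}+s\mathbf 1_{Z\setminus\Gamma}).$$
Subtracting $\mathcal L(F+s\mathbf 1_{Z\setminus\Gamma})$ and averaging over $s$ yields $\sum_\Gamma\phi<f(a)/M$. Property 1, applied to the right column, yields $|f(n,a_y)|\le2$. Therefore
$$M=\sum_B\phi=\sum_\Gamma\phi-f(n,a_y)+f(a)<\Big(1+\frac1M\Big)f(a)+2,$$
which proves the claim. □

From now on $f$ is the function of Lemma A.1. For $G:V\to\mathbb C$, let $\|G\|_\otimes$ be the infimum of $\sum_k\|u_k\|_\infty\|v_k\|_\infty$ over all finite representations $G(x,y)=\sum_ku_k(x)v_k(y)$. This norm is submultiplicative, dominates the supremum norm, and equals it on functions of one coordinate.

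Split each $u_k$ and $v_k$ into four nonnegative parts, and write each part as an integral of indicators of level sets. Property 2 then gives
$$\Big|\sum_{z\in V}G(z)\,\Theta f(z)\Big|\le64\,\|G\|_\otimes.\tag{5}$$

We also use the classical bound for triangular patterns [cf. Kwapień and Pełczyński, 1970]. If $u,v$ are integer-valued with $|u|,|v|\le10n$, then
$$\|\mathbf 1\{u(x)\ge v(y)\}\|_\otimes\le C\log m.\tag{6}$$
Indeed, the Fourier coefficients of the indicator of $\{0,\dots,20n\}$ in $\mathbb Z/50n\mathbb Z$ have absolute sum $O(\log n)$, and each character of $u(x)-v(y)$ has norm 1. In particular, (6) bounds the indicators of half-planes and strips defined by $x+y$ or by $y-x$.

For a function $g$ on $\mathbb Z^2$, put $\Sigma_vg(z)=\sum_{l\ge0}g(z+lv)$.

**Lemma A.2.** *Let $g$ be supported in $V$, and let $\{u,u',v\}=\{e_1,e_2,e\}$. Then*
$$\Big|\sum_zg(z)\,\Delta_u\Delta_{u'}f(z)\Big|\le C\,\|\Sigma_vg\|_\otimes .$$

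*Proof.* Put $\psi=\Delta_u\Delta_{u'}f$ and $G=\Sigma_vg$. We have $g(z)=G(z)-G(z+v)$, and $G(z+v)=0$ if $z\in V$ and $z+v\notin V$. Summation by parts gives
$$\sum_zg(z)\psi(z)=\sum_{z\in V}G(z+v)\,\Theta f(z)+\sum_{z\in V,\ z-v\notin V}G(z)\psi(z).$$
By (5), the first sum has modulus at most $64\|G\|_\otimes$.

The second sum runs over the bottom row of $V$ if $v=e_2$, the left column if $v=e_1$, and both if $v=e$. When the bottom row occurs, $\psi(z)$ there is $\Delta_1f(z+e)-\Delta_1f(z)$ or $\Delta_1f(z+e_2)-\Delta_1f(z)$. These points lie in the frame, so Property 1 bounds $\sum|\psi|$ over that row by 4. The left column is symmetric. □

Define $\bar f(z)=\frac1m\sum_{j=0}^{m-1}f(z+jqe)$. The next lemma shows that this average is nearly constant along a comb, although each tooth is sampled sparsely.

**Lemma A.3.** *If $\operatorname{Comb}(z)$ is one of the six combs in $E$ and $0\le k_0<k_1\le m$, then*
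$$|\bar f(z+k_1q\tau)-\bar f(z+k_0q\tau)|\le C\log^4m .$$

*Proof.* Put $i_1=(k_1-k_0)q$, $p_{ij}=z+k_0q\tau-e_1+i\tau+jqe$, and $d=(\Delta_2-\Delta_1)f$. The difference to be bounded equals
$$\frac1m\sum_{i=0}^{i_1-1}\sum_{j=0}^{m-1}d(p_{ij})=\sum_{i\equiv\theta j}d(p_{ij})-\frac1m\sum_{k=1}^{m-1}\sum_{i,j}\omega^{k(i-\theta j)}d(p_{ij}),\tag{7}$$
where $i$ and $j$ have the same ranges throughout.

Since $m\mid q$, the points with $i\equiv\theta j\pmod m$ belong to $E$. Either coordinate of such a point determines $j$ by reduction modulo $m$, and then determines $i$. These points therefore occupy distinct rows and distinct columns. By Property 1, the first term on the right of (7) has modulus at most 4.

Fix $k$, and put $\xi=\omega^k$ and $\zeta=\omega^{-\theta k}$. Summation by parts in $i$ gives
$$(\xi-1)\sum_{i,j}\xi^i\zeta^jd(p_{ij})=\sum_j\zeta^j\big[d(p_{i_1j})-d(p_{0j})\big]-\xi\sum_pg(p)\,(\Delta_2-\Delta_1)^2f(p),\tag{8}$$
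where $g$ equals $\xi^i\zeta^j$ at $p_{ij}-e_1$, for $0\le i<i_1$ and $0\le j<m$, and vanishes elsewhere. Each of the sets $\{p_{0j}\}_j$ and $\{p_{i_1j}\}_j$ lies in $E$ and occupies distinct rows and columns. The first sum on the right of (8) thus has modulus at most 8.

For the last sum, we use the identity
$$(\Delta_2-\Delta_1)^2=\Delta_1\Delta_e+\Delta_2\Delta_e-(2+T_1+T_2)\Delta_1\Delta_2 .$$
By Lemma A.2, it is enough to bound $\|\Sigma_vg\|_\otimes$ for $v\in\{e_1,e_2,e\}$, and likewise for the translates of $g$ by $e_1$ and $e_2$. We claim that in all cases
$$\|\Sigma_vg\|_\otimes\le C\log^2m\,\big(|1-\zeta|^{-1}+\log m\big).\tag{9}$$

Translate the coordinates so that the value $\xi^i\zeta^j$ sits at $(qj-i,qj+i)$. Let $g^\infty$ be the same function with $i$ ranging over $\mathbb Z$, so that $g=g^\infty\,\mathbf 1\{0\le y-x<2i_1\}$. Then
$$G_v:=\Sigma_vg^\infty=\gamma_v(x,y)\,\Psi(x+y),\qquad\Psi(u)=\sum_{0\le j<m,\ 2qj\ge u}\zeta^j,$$
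where
$$\gamma_{e_1}=\xi^y,\qquad\gamma_{e_2}=\xi^{-x},\qquad\gamma_e=\xi^{(y-x)(m+1)/2}\,\frac{1+(-1)^{x+y}}2 .$$
Each $\gamma_v$ has norm at most 1. Since $\sum_{j=0}^{m-1}\zeta^j=0$,
$$\Psi(u)=\mathbf 1\{0<u\le2qm\}\,\frac{\zeta^{\lceil u/2q\rceil}-1}{1-\zeta}.$$
Write $x=2qx_1-x_0$ and $y=2qy_1-y_0$ with $0\le x_0,y_0<2q$. Then
$$\frac{\zeta^{\lceil(x+y)/2q\rceil}-1}{1-\zeta}=\frac{\zeta^{x_1+y_1}-1}{1-\zeta}+\zeta^{x_1+y_1-1}\,\mathbf 1\{x_0+y_0\ge2q\}.$$
By (6), $\|G_v\|_\otimes\le C\log m\,(|1-\zeta|^{-1}+\log m)$. Also, $|G_v|\le2/|1-\zeta|$ on all of $\mathbb Z^2$.

Restoring the restriction on $i$ gives
$$\begin{aligned}
\Sigma_eg&=G_e\,\mathbf 1\{0\le y-x<2i_1\},\\
\Sigma_{e_2}g&=G_{e_2}\big(x,\max(y,x)\big)-G_{e_2}\big(x,\max(y,x+2i_1)\big),\\
\Sigma_{e_1}g&=G_{e_1}\big(\max(x,y-2i_1+1),y\big)-G_{e_1}\big(\max(x,y+1),y\big).
\end{aligned}$$
Each term containing a maximum equals $G_v$ on a half-plane and a function of one coordinate on its complement. One more use of (6) proves (9).

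Combining (7), (8), and (9), the difference has modulus at most
$$4+C\log^2m\sum_{k=1}^{m-1}\frac1{m|1-\omega^k|}\Big(\frac1{|1-\omega^{\theta k}|}+\log m\Big).$$
By (3), this is at most $C\log^4m$. □

**Lemma A.4.** *There is an absolute constant $C_1$, independent of $M$, such that $|f(a)|\le C_1\log^4m$.*

*Proof.* We have $f(z+e)-f(z)=\Delta_1f(z)+\Delta_2f(z+e_1)$. By Property 1, $f$ therefore varies by at most 4 among the points $z+ie$ of each staircase. Hence $|\bar f(z_1)-f(a)|\le4$, and $|\bar f(z_0+o)|\le4$ for $o\in O$. Lemma A.3 now gives, for $1\le k\le m$ and $o\in O$,
$$|\bar f(z_0+kq\tau)-f(a)|\le C\log^4m,\qquad|\bar f(z_0+o+kq\tau)|\le C\log^4m.\tag{10}$$

We connect the six combs by the difference formula underlying the three-direction box spline [de Boor et al., 1993]. Expanding $(T_1^R-1)(T_2^R-1)(T_e^R-1)$ in two ways gives
$$-f(p)+\sum_{o\in O}\varepsilon_of(p+o)=\sum_{0\le i,i',l<R}\Theta f\big(p+(i,i')+le\big),\tag{11}$$
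with signs $\varepsilon_o=+,+,-,-,+$ in the order in which $O$ was listed. Average (11) over the $m^2$ points $p=z_0+kq\tau+jqe$, for $1\le k\le m$ and $0\le j<m$. By (10), the left side becomes $-f(a)+O(\log^4m)$.

For fixed $l$, the squares $p+le+\{0,\dots,R-1\}^2$ are disjoint and lie in $V$. Write $x-3L-l=qx_1+x_0$ and $y-3L-l=qy_1+y_0$ with $0\le x_0,y_0<q$. The union of the squares is given by
$$x_0,y_0<R,\qquad x_1+y_1\text{ even},\qquad0\le x_1+y_1\le2m-2,\qquad2\le y_1-x_1\le2m.$$
By (6), its indicator has norm at most $C\log^2m$. By (5), the averaged right side of (11) has modulus at most $CR\log^2m/m^2\le C\log^4m$. □

*Proof of Theorem 4.1.* Take $M=\lceil2C_1\log^4m\rceil+2$. Property 3 and Lemma A.4 are then incompatible, so the two convex hulls in Lemma A.1 intersect.

Landscapes of multisets in $\Omega$ are affine between consecutive half-integers and take rational values at them. Equality of two convex combinations is thus a finite system of rational linear equations and inequalities in the weights. Since it has a solution, it has a rational one. Clearing denominators gives multisets $S,S'$ of neighbors, of equal size, with $\mu(S)=\mu(S')$.

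Discard all points of nonpositive height. This leaves the landscapes unchanged. A point whose partner is discarded has height at most 2, so the clusters have radius at most 2 about $c$ and $c'$.

Next, $E_0$ and $E_1$ are at distance at least $R/2$:

- Modulo $6R$, the quantity $x+y+1$ is $0$ on the comb in $E_1$, and is $R$, $3R$, or $4R$ on the combs in $E_0$.
- We have $y-x\ge2L+6R-1$ on the staircase in $E_1$, and $y-x\le2L+R+1$ on the combs in $E_0$.
- We have $y-x\ge6R$ on $E_1$, and $y-x\le R$ on the staircases in $E_0$.
- The set $E_1$ lies in $[L,11L]^2$, at distance at least $L-1$ from the frame and from the edges of $\Omega$.

Points of $E_1$ also have height at least $L$. A matching of cost below $R/2$ would therefore pair the points of $c'$ on $E_1$ with those of $c$ on $E_1$. Their numbers differ by one, so $d_B(c,c')\ge R/2$.

Every diagram involved has at most $3M|E|+1\le Cm^3\log^6m$ points. Given a large $N$, choose by Bertrand's postulate a prime $m$ between $\epsilon N^{1/3}/\log^2N$ and twice that number, where $\epsilon$ is a small absolute constant. All diagrams then lie in $\mathcal D_N$, and $R\ge\kappa N^{2/3}/\log^2N$. Scaling by $1/2$ completes the proof. □

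### A.2 PROOF OF THEOREM 4.2

We use a standard matching criterion.

**Lemma A.5.** *Suppose that for every submultiset $X\subset c$ whose points have height greater than $r$, at least $|X|$ points of $c'$ lie within $r$ of $X$. Suppose the same holds with $c$ and $c'$ exchanged. Then $d_B(c,c')\le r$.*

*Proof.* Join points of $c$ and $c'$ at distance at most $r$. Hall's theorem gives a matching that covers the points of $c$ of height greater than $r$, and another that covers those of $c'$. If a subset of each side of a bipartite graph is covered by some matching, then one matching covers both subsets [Mendelsohn and Dulmage, 1958]. □

Rescale so that $\rho=1$, and suppose the two hulls meet. There are then probability weights $P$ on $S$ and $Q$ on $S'$ with a common mean landscape $\mu=(\mu_j)$. We must show that $d_B(c,c')\le CN^{2/3}$.

Let $\mathcal U=S\cup S'\cup\{c,c'\}$. By (1), $\mu_j(t)$ is within 1 of both $\lambda_j^c(t)$ and $\lambda_j^{c'}(t)$. Hence any two diagrams in $\mathcal U$ have landscapes within 4 of each other pointwise. For a function $f$ on the plane, put
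$$\operatorname{Err}(f)=\mathbb E_P\sum_{p\in D}f(p)-\mathbb E_Q\sum_{p\in D}f(p).$$

In this subsection $R\ge10$ is a free parameter. Fix a nondecreasing $C^2$ function $s$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. An *$x$-gap* is a real number at distance at least 6 from the $x$-coordinates of all points of $c$ and $c'$. An *$x$-step* is one of the following:

- a *sharp* step $\mathbf 1\{x>x_0\}$, where $x_0$ is a gap, with transition set $T=\{x_0\}$;
- a *smooth* step $s((x-x_0)/R)$, where $x_0$ is arbitrary, with transition set $T=[x_0,x_0+R]$.

The *load* of a step is the number of points of $c$ and $c'$ whose $x$-coordinate is within 4 of $T$. Sharp steps have load zero. The same definitions apply to $y$.

**Lemma A.6.** *Let $A$ be an $x$-step and $B$ a $y$-step, with transition sets $T,T'$ and loads $\ell,\ell'$. If all points of $T\times T'$ have height at least $12$, then*
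$$|\operatorname{Err}(A(x)B(y))|\le C(\ell+\ell')/R^2.$$

*Proof.* **Both steps are smooth.** Put $\Phi_t(u)=\int_0^uA'(h-t)B'(h+t)\,dh$. By (2),
$$\sum_{p\in D}A(x_p)B(y_p)=\iint A'(x)B'(y)F_D(x,y)\,dx\,dy=2\int\sum_j\Phi_t(\lambda_j^D(t))\,dt.$$
Only an interval of $t$ of length $R$ contributes. Moreover, $|\Phi_t''(h)|\le C/R^3$, and $\Phi_t''(h)=0$ unless $(h-t,h+t)\in T\times T'$. Taylor expansion at the mean gives
$$\big|\mathbb E_P\Phi_t(\lambda_j^D(t))-\Phi_t(\mu_j(t))\big|\le2\sup_{|h-\lambda_j^c(t)|\le1}|\Phi_t''(h)|.$$
If the right side is nonzero, then $\lambda_j^c(t)>0$, so it equals $x_p+t$ or $y_p-t$ for a point $p\in c$. Accordingly, $x_p$ is within 1 of $T$ or $y_p$ is within 1 of $T'$. Distinct indices $j$ correspond to distinct points, so at most $\ell+\ell'$ indices contribute for each $t$. The same holds for $Q$ and $c'$. Summing over $j$ and integrating over $t$ gives the bound.

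**At least one step is sharp.** By symmetry, assume $A=\mathbf 1\{x>x_0\}$. Let $Y_j(D)$ be the $j$-th largest $y$-coordinate among the points of $D$ with $x>x_0$, or $-\infty$ if there are fewer than $j$ such points. Then
$$\sum_{p\in D}A(x_p)B(y_p)=\sum_jB(Y_j(D)).$$
We need only consider indices $j$ for which some $D_0\in\mathcal U$ has $Y_j(D_0)\ge\min T'$. Fix such $j$ and $D_0$, and write $(x_0,Y_j(D_0))=(h_0-t,h_0+t)$, so that $h_0\ge12$.

For $D\in\mathcal U$ and $|h-h_0|<5$, we claim that
$$F_D(h-t,h+t)=\#\{p\in D:x_p>x_0,\ y_p\ge h+t\}.$$
A point counted on only one side has $|x_p-x_0|<5$ and height greater than 7. It is then within 1 of a point of $c$ or $c'$, which contradicts the fact that $x_0$ is a gap.

By (2), for these $h$ we have $\lambda_j^D(t)\ge h$ if and only if $Y_j(D)\ge h+t$. Taking $D=D_0$ gives $\lambda_j^{D_0}(t)=h_0$. Every $D\in\mathcal U$ therefore has $|\lambda_j^D(t)-h_0|\le4$, and the same equivalence yields
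$$Y_j(D)=\lambda_j^D(t)+t\qquad\text{for all }D\in\mathcal U.$$
Thus $Y_j$ has the same mean under $P$ and $Q$, and it varies by at most 4 on $\mathcal U$.

Unless $Y_j(c)$ is within 4 of $T'$, the value $B(Y_j(D))$ is constant on $\mathcal U$. At most $\ell'$ indices remain, and none remain if $B$ is sharp. For each of them, Taylor expansion at the common mean bounds the error by $C\|B''\|_\infty\le C/R^2$. □

*Proof of Theorem 4.2.* Take $R=C_0N^{2/3}$ for a large absolute constant $C_0$, and let $r=2R+13$. We verify the hypothesis of Lemma A.5.

The numbers that are not $x$-gaps form a union of at most $2N$ open intervals of length 12. Each component $(x_-,x_+)$ of this set has length at most $24N$, and its endpoints are gaps. Call the product of an $x$-component and a $y$-component a *box*. The boxes are disjoint, and each point of $c$ or $c'$ lies in one of them.

Let $X\subset c$ lie in a single box and have all heights greater than $r$. Let $X'$ consist of the points of $c'$ in the same box that are within $r$ of $X$. It suffices to prove $|X'|\ge|X|$, since we can then sum over boxes and exchange $c$ with $c'$.

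Put $k=\lfloor(x_+-x_-)/R\rfloor$, and define steps $A_0\ge A_1\ge\dots\ge A_{k+1}$ by
$$A_0=\mathbf 1\{x>x_-\},\qquad A_i=s\Big(\frac{x-x_-}R-i+1\Big)\quad(1\le i\le k),\qquad A_{k+1}=\mathbf 1\{x>x_+\}.$$
There are at most $24N/R+2$ of them. Each point counts toward at most two loads, so the loads sum to at most $4N$. The differences $A_i-A_{i+1}$ are nonnegative and sum to 1 on $(x_-,x_+)$. Each vanishes outside the convex hull $I_i$ of its two transition sets, which is a subinterval of $[x_-,x_+]$ of length at most $2R$. Define $B_j$ and $I'_j$ in the same way for $y$.

Let $f$ be the sum of $(A_i-A_{i+1})(x)\,(B_j-B_{j+1})(y)$ over the pairs $(i,j)$ for which $I_i\times I'_j$ comes within 1 of $X$. Then $0\le f\le1$, and $f=1$ within distance 1 of $X$. The selected rectangles lie in the closed box and within $2R+1$ of $X$, so their points have height greater than 12.

Every $D\in S$ satisfies $\sum_{p\in D}f(p)\ge|X|$. For $D\in S'$, the points with $f(p)>0$ are matched to distinct points of $c'$ within distance 1. Those points are within $2R+2$ of $X$, and they lie in the box because its sides are at gaps. Thus $\sum_{p\in D}f(p)\le|X'|$, and
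$$|X|-|X'|\le\operatorname{Err}(f).$$

When $f$ is expanded, each product $A_iB_j$ occurs at most four times, and its transition rectangle lies in a selected rectangle. Lemma A.6 gives
$$|\operatorname{Err}(f)|\le C\Big(\frac NR+1\Big)\frac N{R^2}\le C\,(C_0^{-3}+C_0^{-2})<1$$
for $C_0$ large enough. Since $|X|$ and $|X'|$ are integers, $|X|\le|X'|$. Hence $d_B(c,c')\le2R+13\le CN^{2/3}$. □

### A.3 REMAINING PROOFS

*Proof of Proposition 4.3.* Let $X\subset c$ have all heights greater than 2. Every diagram in $S$ has at least $|X|$ points within 1 of $X$. Since the average counting measures agree, so does some diagram in $S'$. These points have height greater than 1, so they are matched to distinct points of $c'$ within 2 of $X$. The argument is symmetric in $c$ and $c'$, and Lemma A.5 applies with $r=2$. □

*Proof of Corollary 4.4.* For part 1, a ratio margin $r$ and the triangle inequality give both clusters radius at most $d_B(c,c')/(r-1)$. By Theorem 4.2, the two hulls are disjoint once $r\ge CN^{2/3}$. Let $\nu,\nu'$ be a closest pair of their points in $L^2$. Every $u\in\operatorname{conv}\Lambda(S)$ satisfies $\langle u-\nu,\nu'-\nu\rangle\le0$, so
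$$\|u-\nu'\|^2\ge\|u-\nu\|^2+\|\nu-\nu'\|^2>\|u-\nu\|^2.$$
The argument for $S'$ is the same.

For part 2, the ratio margin is at least $d_B(c,c')-1$. Equal centroids assign the same label to every diagram. In an inner-product norm, the function $u\mapsto\|u-\nu'\|^2-\|u-\nu\|^2$ is affine, so its averages over $\Lambda(S)$ and $\Lambda(S')$ agree. It cannot be nonnegative on the first set and negative on the second. □

*Proof of Corollary 4.5.* The rule receives the same input twice, so it returns a single diagram $\hat c$. One of $c,c'$ is at distance at least $d_B(c,c')/2$ from $\hat c$. Half of the pooled sample is therefore at distance at least $d_B(c,c')/2-1$ from $\hat c$, and the mean squared distance is at least
$$\frac12\Big(\frac{d_B(c,c')}2-1\Big)^2\ge\kappa\,\frac{N^{4/3}}{\log^4N}.$$
For the centers $c,c'$, it is at most 1 because both radii are at most 1. □
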